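# On the traveling salesman problem with a relaxed Monge matrix that withstands the deletion of cities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relaxed Monge matrix may lose this property when a city is deleted. We ask how many deletions it must withstand for the asymmetric traveling salesman problem to become easy. If the matrix is relaxed Monge after every deletion of at most two cities, an optimal tour can be found in $O(n^2)$ time. A numbering of the cities with this property, if one exists, can be found in $O(n^4)$ time. If "two" is replaced by "one", the problem is NP-hard, but it can be solved in $n^{O(\log K)}$ time for integer distances between $0$ and $K$, where $K\ge 2$.

*Keywords:* Traveling salesman problem; Relaxed Monge matrix; Pyramidal tour with step-backs; Computational complexity; Algorithms

## 1. Introduction

In the traveling salesman problem (TSP) we are given an $n\times n$ matrix $C=(c_{ij})$, not necessarily symmetric. We look for a cyclic permutation $\tau$ of the cities $1,\dots,n$, called a tour, of minimum length $c(\tau)=\sum_i c_{i\tau(i)}$. The problem is NP-hard, but many structured cases are efficiently solvable (see the surveys [2,7]).

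We write cycles in brackets $\langle\dots\rangle$. The *neighbors* of city $i$ in a tour $\tau$ are $\tau^{-1}(i)$ and $\tau(i)$. A city is a *valley* if both of its neighbors are larger, and a *peak* if both are smaller. A tour is *pyramidal* if $1$ is its only valley. Put
$$\Delta(p,q;j,l)=c_{pl}+c_{jq}-c_{pq}-c_{jl}.$$
The matrix $C$ is a *Monge matrix* if $\Delta(p,q;j,l)\ge0$ whenever $p<j$ and $q<l$. Such a matrix has a pyramidal optimal tour, which can be computed in $O(n^2)$ time [7].

Burkard and Deĭneko [1] introduced *relaxed Monge matrices* (RM-matrices), for which the inequality is required only when $|p-q|=1$ and $j,l$ are distinct cities beyond $p$ and $q$. They proved that symmetric RM-matrices still have pyramidal optimal tours. They showed by an example that asymmetric ones need not, and left the complexity of the asymmetric case open.

The relaxation gives up a basic feature of Monge matrices: if a city is deleted from an RM-matrix, the remaining matrix need not be an RM-matrix. This suggests the following question.

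> How many deletions of cities must an RM-matrix withstand for the asymmetric TSP to be efficiently solvable?

For $k\ge1$, we call $C$ a *$k$-RM-matrix* if
$$\Delta(p,q;j,l)\ge0\quad\text{whenever } 1\le|p-q|\le k,\quad j\ne l,\quad \min\{j,l\}>\max\{p,q\}.\tag{1}$$
Cities $p$ and $q$ can be made consecutive by at most $k-1$ deletions exactly when $|p-q|\le k$. Hence *$C$ is a $k$-RM-matrix if and only if every deletion of at most $k-1$ cities leaves an RM-matrix.* The 1-RM-matrices are the RM-matrices, and every Monge matrix satisfies (1) for all $k$. Diagonal entries play no role. Condition (1) is preserved by transposition and by adding constants to rows and columns.

Unless P = NP, the answer to the question is two. In Section 2 we show that the TSP on 3-RM-matrices can be solved in $O(n^2)$ time. In Section 3 we show that it is NP-hard on 2-RM-matrices, and hence also on the asymmetric RM-matrices of [1].

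In Section 4 we show that the hard 2-RM instances depend on large numbers. A 2-RM-matrix with integer entries between $0$ and $K\ge2$ has an optimal tour that leaves each set $\{1,\dots,t\}$ only $O(\log K)$ times. This bound is best possible up to a constant factor, and it yields an $n^{O(\log K)}$ algorithm. In Section 5 we recognize permuted $k$-RM-matrices, for $k\ge2$, in $O(kn^4)$ time.

The closest earlier work besides [1] is that of Enomoto, Oda and Ota [6]. They introduced the pyramidal tours with step-backs that we use in Section 2, gave an $O(n^2)$ algorithm for finding a shortest one, and gave sufficient conditions for it to be optimal. Oda [9] treated an asymmetric analogue of Van der Veen's conditions [10] with a wider family of tours. For symmetric matrices, four-point conditions are classified in [4], and permuted Demidenko matrices are recognized in [3].

The inequalities of Demidenko [5] and Van der Veen [10] bound entries far from the diagonal from above, including entries in the first row. By contrast, (1) puts no upper bound on $c_{1l}$ or $c_{l1}$ for $l>k+1$. Moreover, every matrix is a principal submatrix of a 3-RM-matrix (Proposition 2.2). So the new solvable class lies in no proper class of matrices that is closed under the deletion of cities.

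## 2. The TSP on 3-RM-matrices

We argue by tour improvement, as in [1,10]. In the asymmetric case subpaths cannot be reversed. Instead, each improvement splits the tour into two cycles and joins them again in a different way.

For a tour $\tau$ and $0\le t\le n$, let $w_t$ be the number of arcs of $\tau$ that lead from $\{1,\dots,t\}$ to $\{t+1,\dots,n\}$. We call $\max_t w_t$ the *width* of $\tau$. For $1\le t<n$, the tour splits $\{1,\dots,t\}$ into exactly $w_t$ paths. Furthermore,
$$w_t-w_{t-1}=\begin{cases}1&\text{if $t$ is a valley,}\\-1&\text{if $t$ is a peak,}\\0&\text{otherwise.}\end{cases}\tag{2}$$
For a permutation $\pi$, let $L(\pi)=\sum_i|i-\pi(i)|$. For a tour this equals $2\sum_t w_t$. An optimal tour is called *reduced* if it minimizes $L$ among all optimal tours.

Given $\pi$ and two cities $p,q$, let $l=\pi(p)$ and $j=\pi^{-1}(q)$. The *exchange* $X(p,q)$ replaces the arcs $(p,l),(j,q)$ by $(p,q),(j,l)$. It is *feasible* if $p,q,j,l$ are as in (1). A feasible exchange does not increase the length, and it decreases $L$ by
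$$2\bigl(\min\{j,l\}-\max\{p,q\}\bigr)>0.$$
Hence no nonempty sequence of feasible exchanges turns a reduced tour into a tour.

A tour is *pyramidal with step-backs* if, for every valley $v>1$, the city $v+1$ is a peak and a neighbor of $v$. This is an equivalent form of the definition in [6].

**Theorem 2.1.** *Every 3-RM-matrix has an optimal tour that is pyramidal with step-backs. The TSP on 3-RM-matrices can be solved in $O(n^2)$ time.*

**Proof.** Let $\tau$ be a reduced tour. Suppose that there is a valley $v>1$ such that $x=v+1$ is not a peak, and take the smallest such $v$.

For every valley $u$ with $1<u<v$, the city $u+1$ is a peak. By (2), for $1\le t<v$ we therefore have $w_t=1$ unless $t$ is a valley greater than $1$. The city $v-1$ is not such a valley, because $v$ is not a peak. So the cities $1,\dots,v-1$ form a single path $P$ of $\tau$.

One end of $P$ is $v-1$ or $v-2$. Indeed, if $v-1$ is not a peak, it has a neighbor outside $P$. If it is a peak, then $w_{v-2}=2$. In that case $v-2$ is a valley, and one of its two neighbors lies outside $P$. After reversing $\tau$ and transposing $C$ if necessary, we may assume that the *last* city $p$ of $P$ is $v-1$ or $v-2$. Thus
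$$\tau=\langle P,A,v,B\rangle,\tag{3}$$
where $A$ and $B$ are nonempty sequences of cities larger than $v$. Neither consists of $x$ alone, since $x$ is not a peak. All their cities other than $x$ are larger than $x$. We distinguish three cases.

- $A=(A_1,x,A_2)$, where $A_1$ and $A_2$ are not both empty. The exchange $X(p,v)$ gives the cycles $\langle P,v,B\rangle$ and $\langle A\rangle$. Then $X(v,x)$ gives the tour $\langle P,v,x,A_2,A_1,B\rangle$.

- $B=(B_1,x,B_2)$, where $B_2$ is nonempty. The exchange $X(x,v)$ gives the cycles $\langle v,B_1,x\rangle$ and $\langle P,A,B_2\rangle$. Then $X(p,v)$ gives the tour $\langle P,v,B_1,x,A,B_2\rangle$.

- $B=(B_1,x)$, where $B_1$ is nonempty. The exchange $X(p,x)$ gives the cycles $\langle P,x\rangle$ and $\langle A,v,B_1\rangle$. Then $X(p,v)$ gives the tour $\langle P,v,B_1,A,x\rangle$.

In each of the six exchanges, the two arguments differ by at most $x-p\le3$, and the other two cities involved are distinct and larger than both arguments. So all exchanges are feasible, which contradicts the choice of $\tau$.

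Hence $v+1$ is a peak for every valley $v>1$. As above, $w_{v-1}=1$, so $\tau$ has the form (3). Since $v+1$ is a peak, it makes up the whole of $A$ or of $B$, and so it is a neighbor of $v$.

For completeness we describe the dynamic program (cf. [6]). Such a tour is built from the one-city path $(1)$. A path on $\{1,\dots,t\}$ is extended at one of its ends, either by $t+1$, or by $t+2$ and then $t+1$. The final path is closed into a cycle. One end of the current path is always $t-1$ or $t$. So there are $O(n^2)$ states ($t$, first city, last city), each with at most four transitions. □

Step-backs cannot be avoided. The matrix
$$\begin{pmatrix}*&1&0&2\\1&*&2&0\\2&0&*&1\\0&2&1&*\end{pmatrix}$$
satisfies (1) for every $k$, and its only optimal tour is $\langle1,3,2,4\rangle$.

**Proposition 2.2.** *Every $m\times m$ matrix $D=(d_{ij})$ is a principal submatrix of a 3-RM-matrix of order $4m$.*

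**Proof.** Add constants to the rows and columns of $D$ so that all entries become nonnegative and all rows and columns become nonincreasing. Put $c_{pq}=0$ if $1\le|p-q|\le3$, and $c_{pq}=d_{\lceil p/4\rceil,\lceil q/4\rceil}$ otherwise.

Let $p,q,j,l$ be as in (1) with $k=3$, so that $c_{pq}=0$. If $|j-l|\le3$, then $c_{jl}=0$. If $l>j+3$, then $c_{jl}\le c_{pl}$. If $j>l+3$, then $c_{jl}\le c_{jq}$. So (1) holds. The cities $4,8,\dots,4m$ carry the modified matrix $D$, and subtracting the constants from their rows and columns preserves (1). □

## 3. The TSP on 2-RM-matrices

The proof of Theorem 2.1 uses an inequality with $|p-q|=3$ only in the third case, and only directly after a step-back. We now turn this configuration into a gadget. Let
$$G=(g_{pq})=\begin{pmatrix}
*&5&4&0&0&0\\
2&*&1&0&0&0\\
2&4&*&1&1&0\\
0&1&1&*&1&1\\
1&0&0&0&*&0\\
0&0&0&0&1&*
\end{pmatrix},$$
and put $g_{pq}=0$ if $p>6$ or $q>6$. The entries of $G$ are regarded as profits.

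**Lemma 3.1.**

(a) *If $p,q,j,l$ are as in (1) with $k=2$, then $g_{pq}\ge g_{pl}+g_{jq}$.*

(b) *The path $Q=(4,6,5,1,3,2)$ has profit $11$. Every other system of vertex-disjoint directed paths on $\{1,\dots,6\}$ has profit at most $10$.*

**Proof.** (a) If $\max\{p,q\}\ge6$, the right-hand side is zero. For the other pairs, the table gives its maximum over all admissible $j\ne l$.

| $\{p,q\}$ | 1,2 | 1,3 | 2,3 | 2,4 | 3,4 | 3,5 | 4,5 |
|---|---|---|---|---|---|---|---|
| $p<q$ | 5 | 1 | 1 | 0 | 1 | 1 | 1 |
| $p>q$ | 2 | 2 | 2 | 1 | 1 | 0 | 0 |

Each value is at most $g_{pq}$.

(b) A path system has at most five arcs, and at most one of them enters city $1$. If it contains at most one of the arcs $(1,2),(1,3),(3,2)$, its profit is at most $5+2+1+1+1=10$.

Otherwise it contains $(1,3)$ and $(3,2)$, of total profit $8$. The only arcs of positive profit compatible with these are $(4,5),(4,6),(6,5),(5,1)$, each of profit $1$. The first of them excludes the second and the third. So profit $11$ is reached only by $Q$. □

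**Theorem 3.2.** *The TSP on 2-RM-matrices, with integer entries given in binary, is NP-hard.*

**Proof.** We reduce from the directed Hamiltonian cycle problem [8]. Let $H$ be a loopless digraph on $\{1,\dots,m\}$, $m\ge2$. Take $n=6m$ cities and write $i_r=6(r-1)+i$. The cities $1_r,\dots,6_r$ form *block $r$*. Put $U_r=2^{19(m-r)}m^2$, and define the following $n\times n$ matrices, whose unspecified entries are zero.

- $F_0$ has entry $1$ at $(2_r,4_s)$ for every arc $(r,s)$ of $H$.
- $G_r$ has a copy of $G$ on block $r$.
- $E_r$ has entry $2^{15-i-h}U_r$ at $(i_r,h_r)$ whenever $1\le|i-h|\le2$, $1\le\min\{i,h\}\le6$, and both cities exist.

For $0\le r\le m$, let
$$R_r=F_0+\sum_{s=r+1}^m\bigl(2^{14}U_sG_s+E_s\bigr).$$
The profit matrix is $F=(f_{pq})=R_0$, and the distance matrix is $C=-F$.

The entries of $G_r$ sum to $26$. Those of $E_r$ sum to at most
$$\sum_{i=1}^6 3\cdot2^{14-2i}\,U_r=(2^{14}-4)U_r.$$
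Since $27\cdot2^{14}<2^{19}$, downward induction on $r$ shows that the entries of $R_r$ sum to at most $U_r$. In particular, all entries of $C$ have $O(m)$ bits.

*$C$ is a 2-RM-matrix.* Let $p,q,j,l$ be as in (1) with $k=2$, and let $\min\{p,q\}$ lie in block $r$. At the four positions concerned, $F$ agrees with $2^{14}U_rG_r+E_r+R_r$. Let $e$ be the entry of $E_r$ at $(p,q)$, so that $e\ge2U_r$.

The matrices $E_r$ and $R_r$ have disjoint supports, and the positions $(p,l)$ and $(j,q)$ have larger index sums than $(p,q)$. Hence $E_r+R_r$ is at most $e/2$ at each of these two positions. Together with Lemma 3.1(a), this gives $f_{pq}\ge f_{pl}+f_{jq}$. As $f_{jl}\ge0$, inequality (1) follows for $C$.

*Every optimal tour traverses every block along $Q$.* Call a tour *$r$-regular* if it contains the copy of $Q$ in each of the blocks $1,\dots,r$. Every tour is 0-regular. Suppose that an optimal tour $\tau$ is $(r-1)$-regular but not $r$-regular.

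For $s<r$, the matrices $G_s$ and $E_s$ contribute the same amount to all $(r-1)$-regular tours. Indeed, such a tour enters block $s$ at $4_s$ and leaves it at $2_s$, and all nonzero entries of $E_s$ in column $4_s$ and in row $2_s$ lie inside the block. The contribution of $E_r+R_r$ to any tour is nonnegative and less than $2^{14}U_r$. By Lemma 3.1(b), every $m$-regular tour therefore has a larger profit than $\tau$, a contradiction.

The $m$-regular tours correspond to the cyclic orders of the blocks. The profit of such a tour is a constant, computable in polynomial time, plus the number of arcs of $H$ used by the cyclic order. For an optimal tour this number is $m$ exactly when $H$ is Hamiltonian. □

**Corollary 3.3.** *For every $h\ge1$ there is a 2-RM-matrix with integer entries between $0$ and $2^{42h}$ whose only optimal tour has width at least $h$.*

**Proof.** Let $m=2h$ and let $H$ be the cycle $\langle1,h+1,2,h+2,\dots,h,2h\rangle$. Add $U_0\le2^{21m}$ to all entries of $C$. The only optimal tour follows $H$, and it has $w_{6h}=h$. □

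## 4. The TSP on 2-RM-matrices with small entries

We show that the exponential growth in Corollary 3.3 is unavoidable. The idea is that the removal of a valley can lengthen a tour only through a local defect of the matrix near the diagonal. The same defect is paid for by every additional pair of arcs that passes over it.

Throughout this section, $C$ is a 2-RM-matrix. For $3\le t\le n-1$, put
$$\begin{aligned}
\alpha_t&=c_{t-1,t}+c_{t,t-2}+c_{t+1,t-1}-c_{t-1,t-2}-c_{t,t-1}-c_{t+1,t},\\
\beta_t&=c_{t-1,t+1}+c_{t,t-2}-c_{t-1,t-2}-c_{t,t+1}.
\end{aligned}$$
Let $\alpha_t^T,\beta_t^T$ be the same expressions for the transpose of $C$. The *defect* at $t$ is
$$\nu_t=\max\{0,\alpha_t,\beta_t,\alpha_t^T,\beta_t^T\}.$$
It is unchanged by transposition and by adding constants to rows and columns.

**Lemma 4.1.** *Let $v,j,l$ be cities with $j\ne l$ and $y=\min\{j,l\}>v+1$. Then*
$$\sum_{t=v+4}^{y-5}\nu_t\le15\,\Delta(v+1,v;j,l).$$

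**Proof.** If the sum is empty, this is (1). Otherwise put $d_{pq}=-\Delta(p,q;j,l)$ for distinct $p,q<y$. These numbers differ from $c_{pq}$ by row and column constants, so the defects in the sum can be computed from them.

For $1\le|p-q|\le2$, condition (1) gives $d_{pq}\le0$. For $\max\{p,q\}<i<y$ it also gives
$$d_{iq}-d_{pq}=\Delta(p,q;i,l)\ge0,\qquad d_{pi}-d_{pq}=\Delta(p,q;j,i)\ge0.$$
As long as the indices stay below $y$, we obtain
$$d_{i,i+1}\le d_{i+2,i+1}\le d_{i+2,i+3},\qquad d_{i,i+1}\le d_{i,i+2}\le d_{i+3,i+2},$$
together with the transposed inequalities. Put $z_i=\min\{d_{i,i+1},d_{i+1,i}\}$. It follows that $z_1\le\dots\le z_{y-2}\le0$ and that
$$d_{i,i+1},\,d_{i+1,i}\in[z_i,z_{i+2}],\qquad d_{i,i+2},\,d_{i+2,i}\in[z_i,z_{i+4}],$$
whenever the right endpoints are defined.

For $3\le t\le y-5$, all entries that occur in the definition of $\nu_t$ thus lie in $[z_{t-2},z_{t+3}]$. Hence $\nu_t\le3(z_{t+3}-z_{t-2})$. When we sum over $t$, each increment $z_{i+1}-z_i$ is counted at most five times. Therefore
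$$\sum_{t=v+4}^{y-5}\nu_t\le15(z_{y-2}-z_{v+2})\le-15z_{v+2}\le-15d_{v+1,v}.\qquad\square$$

Let $v\ge3$ be a valley of a tour such that $v-1$ is not a peak. Then $v-1$ has a larger neighbor $b$, and $b>v$ because $v$ is a valley. A *shift* of $v$ removes $v$ from the tour and reinserts it between $v-1$ and $b$. Let $y$ be the smaller neighbor of $v$ before the shift. We call $(v,y)$ the *span* of the shift. The shift decreases $w_t$ by one for $v\le t<y$ and leaves all other $w_t$ unchanged.

**Lemma 4.2.** *The length saved by a shift with span $(v,y)$ is at least*
$$\frac1{15}\sum_{t=v+4}^{y-5}\nu_t-\nu_v.$$

**Proof.** By reversal and transposition we may assume that $b$ is the successor of $v-1$. Let $j$ be the predecessor and $l$ the successor of $v$. The saving is
$$\Gamma=c_{jv}+c_{vl}-c_{jl}+c_{v-1,b}-c_{v-1,v}-c_{vb}.$$
If $l=v+1$, then the sum in the lemma is empty, and
$$\Gamma=\Delta(v-1,v;j,v+1)+\Delta(v-1,v-2;v,b)-\beta_v\ge-\nu_v.$$
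If $l>v+1$, then
$$\Gamma=\Delta(v+1,v;j,l)+\Delta(v,v-1;v+1,l)+\Delta(v-1,v-2;v,b)-\alpha_v.$$
The second and third terms are nonnegative by (1). If $j=v+1$, the first term is zero and the sum in the lemma is empty. If $j>v+1$, we apply Lemma 4.1 to the first term. □

**Theorem 4.3.** *Let $C$ be a 2-RM-matrix with integer entries between $0$ and $K$, where $K\ge2$. Then $C$ has an optimal tour of width at most $47+42\log_2(30K+1)$, and an optimal tour can be found in $n^{O(\log K)}$ time.*

**Proof.** Let $\tau$ be a reduced tour, and let its width $W$ be attained at $t^*$. We may assume $W>5$. For $5\le h<W$, let $I_h$ be the maximal interval of indices that contains $t^*$ and on which $w_t>h$. Put $\mu_h=\sum_{t\in I_h}\nu_t$, a nonnegative integer.

Since $w_t\le\min\{t,n-t\}$, we have $I_h\subseteq[6,n-6]$. Lemma 4.1 with $v=1$, $j=n-1$, $l=n$ gives
$$\mu_5\le30K.\tag{4}$$
We claim that
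$$\mu_h\ge2\mu_{h+42}+1\qquad\text{whenever } h\ge5\text{ and } h+42<W.\tag{5}$$

Write $I_h=\{s+1,\dots,T\}$, so that $w_s=h$. For $v=s+1,\dots,T$ in this order, shift $v$ if, in the current tour, $v$ is a valley and $v-1$ is not a peak. A shift with span $(v,y)$ changes the difference (2) only at $v$, where it becomes $0$, and at $y$, where it increases by one. This has two consequences.

First, no city is the second entry of more than two spans. Its difference lies in $\{-1,0,1\}$ and does not decrease before the city itself is treated.

Second, in the final tour $v-1$ is a peak for every valley $v\in I_h$. As $w_s$ is unchanged, the final tour has $w_t\le h+1$ throughout $I_h$.

Now fix $t\in I_{h+42}$. The value $w_t$ has dropped by at least $42$, so at least $42$ spans satisfy $v\le t<y$. At most $4$ of them have $v\ge t-3$, and at most $8$ have $y\le t+4$. Hence at least $30$ satisfy $v+4\le t\le y-5$. By Lemma 4.2, the total saving is at least $2\mu_{h+42}-\mu_h$.

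On the other hand, the shifts have decreased $L$. Since $\tau$ is reduced, the total saving is negative. This proves (5).

Let $r$ be the largest integer with $5+42r<W$. By (4) and (5), $2^r-1\le\mu_5\le30K$. Thus
$$W\le47+42r\le47+42\log_2(30K+1).$$

A shortest tour of width at most a given bound $W$ is found by a standard dynamic program. For $t=1,\dots,n-1$ and for every set of at most $W$ pairs (first city, last city), store a shortest system of disjoint paths that covers $\{1,\dots,t\}$ and has these ends. The next city forms a new path, extends one path, or joins two paths, and city $n$ closes the last path. This takes $n^{2W+O(1)}$ time. □

In particular, the TSP on 2-RM-matrices with bounded integer entries is polynomially solvable. Moreover, the TSP on 2-RM-matrices is not strongly NP-hard unless all problems in NP can be solved in quasi-polynomial time. We do not know whether it has a pseudo-polynomial algorithm.

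## 5. Recognizing permuted $k$-RM-matrices

We call $C$ a *permuted $k$-RM-matrix* if it satisfies (1) after some renumbering of the cities. To find such a numbering we follow the greedy scheme of [1, Section 3].

Suppose that the first $u-1\ge1$ places have been filled, and let $S$ be the set of remaining cities. A city $v\in S$ is a *candidate* for place $u$ if
$$\Delta(r,v;j,l)\ge0\quad\text{and}\quad\Delta(v,r;j,l)\ge0\tag{6}$$
for each city $r$ among the last $k$ placed and all distinct $j,l\in S\setminus\{v\}$. A numbering satisfies (1) exactly when every city after the first is a candidate for its place. The next lemma shows that the choice among several candidates does not matter.

**Lemma 5.1.** *Let $k\ge2$, let $C$ be a $k$-RM-matrix, and let $1<u<v$. If $v$ is a candidate for place $u$ after the cities $1,\dots,u-1$, then interchanging the cities $u$ and $v$ gives a $k$-RM-matrix.*

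**Proof.** We verify (1) for the new matrix. The inequalities with $\max\{p,q\}<u$ are merely permuted among themselves, and those with $\max\{p,q\}=u$ are (6). So let $\max\{p,q\}>u$. Then $n\ge u+3$, and all four indices exceed $u-k$.

For every city $r$ with $u-k\le r<u$ and every city $i>u$ with $i\ne v$, we have
$$\Delta(r,u;i,v)=-\Delta(r,v;i,u).$$
Both values of $\Delta$ are nonnegative, by (1) and (6), so both vanish. Hence $c_{iv}-c_{iu}$ is the same for all cities $i\ge u-k$ other than $u,v$. By transposition, so is $c_{vi}-c_{ui}$. After adding constants to row $v$ and column $v$, we may assume that
$$c_{iu}=c_{iv},\qquad c_{ui}=c_{vi}\qquad(i\ge u-k,\ i\ne u,v).\tag{7}$$

On the indices concerned, the interchange now only swaps the two entries $c_{uv}$ and $c_{vu}$. It remains to check the inequalities that contain one of them. If $\{p,q\}=\{u,v\}$, the new inequality is the old one with $p$ and $q$ interchanged. The case $\{j,l\}=\{u,v\}$ is impossible. The case $\{q,j\}=\{u,v\}$ is the transpose of the case $\{p,l\}=\{u,v\}$.

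So let $p=u$ and $l=v$. Then $u<q<v$, $j>q$ and $j\ne v$, and we must show that $\Delta(v,q;j,u)\ge0$ in $C$. Put $r=q-1$ if $q>u+1$, and $r=u-1$ if $q=u+1$. By (7),
$$\Delta(v,q;j,u)=\Delta(r,u;v,q)+\Delta(r,q;j,v).$$
Here $1\le|r-u|\le k$ and $1\le q-r\le2\le k$. So both terms on the right are nonnegative by (1). □

The assumption $k\ge2$ is needed. The matrix
$$\begin{pmatrix}*&0&1&0&1\\0&*&0&0&0\\1&0&*&0&1\\0&-1&0&*&0\\1&0&0&0&*\end{pmatrix}$$
is an RM-matrix, and city $4$ is a candidate for place $2$ when $k=1$. But the order $1,4,3,2,5$ violates (1), because $\Delta(4,3;5,2)=-1$. Thus [1, Lemma 3.1], which is the statement for $k=1$, does not hold for all asymmetric matrices. It does hold for symmetric ones, where $c_{uv}=c_{vu}$.

**Theorem 5.2.** *For $k\ge2$, one can decide in $O(kn^4)$ time whether an $n\times n$ matrix is a permuted $k$-RM-matrix, and find a suitable numbering if it is. The TSP on permuted 3-RM-matrices can be solved in $O(n^4)$ time.*

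**Proof.** Try each city in the first place, and then repeatedly append an arbitrary candidate. If all places are filled, the numbering satisfies (1). Conversely, suppose that some valid numbering begins with the chosen first city. By Lemma 5.1, every list produced is then the beginning of a valid numbering, so the procedure does not get stuck.

The first inequality in (6) says that, for each $j\in S\setminus\{v\}$, the city $v$ minimizes $c_{rl}-c_{jl}$ over $l\in S\setminus\{j\}$. For a fixed $r$, all these minima can be computed, and all $v$ tested, in $O(n^2)$ time. The second inequality is handled by transposition. With $n$ first cities, $n$ places and at most $k$ cities $r$ for each place, the total time is $O(kn^4)$. The last assertion follows from Theorem 2.1. □
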